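# A Flatness Dichotomy for Regression-Based Mediation Analysis of Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Xue (2026) estimate natural direct and indirect effects for random objects by kernel regression. To cover all outcome laws, their framework needs a *flat* outcome space, one isometric to a closed convex subset of a Hilbert space. We show that no model for the conditional Fréchet mean alone can remove this restriction. We take a binary exposure, a mediator that is a distribution on $[0,1]$, positivity, and Hölder nuisance functions with exponents $s_1,s_2\in[0,1]$. The outcome space is any bounded, complete, separable metric space satisfying a variance inequality. If it is flat, a kernel regression model gives the rate $n^{-1/2}$. Otherwise there is a regression function for which, even when it is known exactly, the minimax rate is $(\log n)^{-(s_1+s_2)}$. This is also the rate with no regression model, and at this effect size no test separates complete mediation from no mediation. The dichotomy extends to every summary of the conditional law that has convex level sets. Finally, on small Riemannian balls and without continuity assumptions, we compute the leading term of the limiting minimax risk from the curvature tensor.

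## 1 Introduction

Mediation analysis splits the effect of an exposure into a natural indirect effect (NIE), carried by a mediator, and a natural direct effect (NDE). For real outcomes, both are obtained by averaging an outcome regression over the law of the mediator. A good regression model therefore suffices, however complicated the mediator is.

For random objects, means become Fréchet means and regressions become conditional Fréchet means (Petersen and Müller, 2019). Causal effects of this kind were studied by Lin, Kong and Wang (2023), Kurisu et al. (2024), and Bhattacharjee, Li, Wu and Xue (2025). The ROMA framework of Tan, Li and Xue (2026) allows the mediator and the outcome both to be objects, and obtains polynomial rates from a reproducing kernel Hilbert space (RKHS) model. Its Assumptions 1–2 require an isometric embedding of the outcome space into a Hilbert space whose image contains the relevant expectations. Univariate Wasserstein space has such an embedding. Spheres with geodesic distance, the Fisher–Rao sphere and branching trees do not.

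It is natural to try replacing the embedded regression by a Fréchet regression. One obstacle is known: iterated Fréchet means need not equal the marginal mean. McCormack and Hoff (2022, Appendix B.1) give a counterexample on a tripod, and Kurisu et al. (2024, Assumption 3.2(i)) assume the tower property. But the failure of one formula does not preclude a better estimator. We prove a lower bound against all estimators, in every bounded non-flat space with unique means.

**Table 1.** Rates for natural effects, with $s=s_1+s_2$. The last three rows use the setting of the abstract.

| Outcome space | Outcome model | Rate | Reference |
|---|---|---|---|
| Flat | RKHS model for the mean | $n^{-1/4}$ at best (general exposure) | Tan et al., Theorem 1 |
| Flat | RKHS model for the mean | $O(n^{-1/2})$ | Proposition 2 |
| Not flat | Conditional Fréchet mean known | $\asymp(\log n)^{-s}$ | Corollary 1 |
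| Either | RKHS model for the Fréchet function | $O(n^{-1/2})$ | Proposition 2 |

The contributions are as follows.

- **A necessary and sufficient geometric condition.** A known Fréchet regression guarantees a polynomial rate exactly when the outcome space is flat. We also show that the tower property characterizes flatness, so the geometric assumptions of Tan et al. and the tower assumption of Kurisu et al. are equivalent when required for all laws.
- **An all-or-nothing law for regression models.** A summary of the conditional law either determines the Fréchet function up to a constant, and knowing it gives the parametric rate, or it does not improve the worst-case rate at all. On the sphere, no finite list of polynomial moments helps.
- **The exact cost of curvature.** Suppose the regression stays within $a$ of a point, the noise has size at most $\sigma$, and no continuity is assumed. If the curvature there has one sign and largest magnitude $K_*$, the limiting minimax risk is $K_*a\sigma^2/6+O((a+\sigma)^4)$.

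The random-sign mixtures we use descend from Robins and Ritov (1997) and Robins et al. (2009); see also Zeng et al. (2024). Logarithmic rates are familiar in nonparametric regression on infinite-dimensional covariates (Mas, 2012). In those works the difficulty comes from an unknown regression function. Here that function is known, and the difficulty comes from the outcome geometry. The estimators in Section 3 adapt standard ideas and serve to show that the lower bound is sharp.

Section 2 gives the framework and the geometric characterization, Section 3 the estimators, and Section 4 the main results. Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Causal Framework and Outcome Geometry

### 2.1 Outcome Space and Causal Estimands

Let $(\Omega_Y,d)$ and $(\Omega_M,d_M)$ be complete separable metric spaces, with $D=\operatorname{diam}\Omega_Y<\infty$. The Fréchet function of a Borel probability measure $\nu$ on $\Omega_Y$ is $F_\nu(z)=\int d^2(y,z)\,\nu(dy)$. We write $\mathrm{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

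**Assumption 1 (Unique means).** Every $F_\nu$ has a unique minimizer $b(\nu)$.

**Assumption 2 (Variance inequality).** There is $c_0>0$ such that $F_\nu(z)-F_\nu(b(\nu))\ge c_0\,d^2(z,b(\nu))$ for all $\nu$ and $z$.

Both hold in bounded closed convex subsets of separable Hadamard spaces (Sturm, 2003). They also hold in small closed Riemannian balls (Karcher, 1977), and in closed caps of radius less than $\pi/4$ in finite- or infinite-dimensional spheres, where $d^2$ is uniformly strongly convex (Ohta, 2007).

The exposure $X$ is binary. In arm $x$ we observe $n$ independent pairs $(M_{xi},Y_{xi})$, with $M_{xi}\sim P_x$ and $Y_{xi}\mid M_{xi}=m\sim Q_x(m)$. The arms are independent. Under the usual identification conditions (Tan et al., Section 2.1), the Fréchet mean of the potential outcome $Y(x,M(x'))$ is

$$\theta_{xx'}=b(\nu_{xx'}),\qquad \nu_{xx'}=\int Q_x(m)\,P_{x'}(dm).$$

The sizes of the natural effects are

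$$\|\mathrm{NIE}\|=d(\theta_{01},\theta_{00}),\qquad \|\mathrm{NDE}\|=d(\theta_{11},\theta_{01}).$$

In a flat space these are the norms of the ROMA effects.

Fix $\Lambda\ge2$, $L\ge3$ and $s_1,s_2\in[0,1]$, and put $s=s_1+s_2$. The class $\mathcal P$ consists of the laws $(P_0,P_1,Q_0,Q_1)$ for which $w=dP_1/dP_0$ exists and, for all $x$ and all $m\ne m'$,

$$\Lambda^{-1}\le w\le\Lambda,\qquad |w(m)-w(m')|\le L\,d_M(m,m')^{s_1},\qquad \mathrm{TV}(Q_x(m),Q_x(m'))\le L\,d_M(m,m')^{s_2}.$$

### 2.2 What a Regression Model Must Determine

**Definition 1.** A *summary* is a map $T$, from probability measures on $\Omega_Y$ to any set, whose level sets are convex. It is *adequate* if $T(\nu)=T(\nu')$ implies that $F_\nu-F_{\nu'}$ is constant.

Examples of summaries are the Fréchet mean $b$, the Fréchet mean together with the Fréchet variance, and $\int\rho\,d\nu$ for any bounded embedding $\rho$, isometric or not. A constant map represents the absence of a model.

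The strongest possible model for a summary specifies it exactly. For a pair $G=(G_0,G_1)$ of Markov kernels from $\Omega_M$ to $\Omega_Y$, define

$$\mathcal P(T,G)=\{P\in\mathcal P:\ T(Q_x(m))=T(G_x(m))\text{ for }x=0,1\text{ and }P_0\text{-a.e. }m\}.$$

With $\tau$ equal to either $\|\mathrm{NIE}\|$ or $\|\mathrm{NDE}\|$, set

$$R_n(T)=\sup_G\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P(T,G)}\mathbb E_P|\hat\tau-\tau(P)|.$$

The estimator may depend on $G$. A lower bound at a given $G$ therefore applies to every regression model that contains $T\circ G$.

The next identity recovers a Fréchet function from the means of mixtures. It is what links adequacy to mediation.

**Lemma 1.** *Under Assumption 1, for every $\nu$ and $z$,*

$$F_\nu(z)-F_\nu(b(\nu))=\int_0^\infty d^2\Big(z,\ b\Big(\frac{\nu+u\delta_z}{1+u}\Big)\Big)\,du .$$

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

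1. *$\Omega_Y$ is flat.*
2. *The tower property holds for binary conditioning: for all $\nu,\nu'$ and $\pi\in[0,1]$,*
$$b\big((1-\pi)\nu+\pi\nu'\big)=b\big((1-\pi)\delta_{b(\nu)}+\pi\delta_{b(\nu')}\big).$$
3. *The Fréchet mean is an adequate summary.*

The theorem assumes no geodesics and no smooth structure. In a curved space, even much richer summaries can fail to be adequate.

**Example 1 (Spherical outcomes).** Let $\Omega_Y$ be a closed cap of radius less than $\pi/4$ about $o\in\mathbb S^2$. Let $y_\phi$ run over a circle in the cap at distance $\sigma>0$ from $o$. The even function

$$f(\phi)=d^2(y_0,y_\phi)=\arccos^2(\cos^2\sigma+\sin^2\sigma\cos\phi)$$

is not a trigonometric polynomial, since $\arccos^2$ is not a polynomial on any interval. Given $q\ge1$, choose $N>q$ with $\int f(\phi)\cos N\phi\,d\phi\ne0$.

Let $\nu_\pm$ have angular densities $(1\pm\cos N\phi)/2\pi$ on the circle. By symmetry, both have Fréchet mean $o$. They have the same law of $d(Y,o)$, and the same ambient and tangent moments up to order $q$. Yet $F_{\nu_+}(y_\phi)-F_{\nu_-}(y_\phi)$ is a nonzero multiple of $\cos N\phi$. The summary consisting of all these quantities is therefore not adequate.

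## 3 Estimation

Under Assumptions 1–2, the sample Fréchet means estimate $\theta_{00}$ and $\theta_{11}$ with expected error $O(n^{-1/2})$ (Lemma S1). By the triangle inequality, it remains to estimate $\theta_{01}$.

### 3.1 Estimation without a Regression Model

Partition $\Omega_M$ into $k\le n$ Borel cells of diameter at most $\epsilon$. Let $\hat q_j$ be the fraction of arm 1 in cell $j$. Let $\hat\nu_j$ be the empirical law of the arm-0 outcomes in that cell, or a fixed point mass if there are none. Define $\hat\theta^{\rm str}=b(\sum_j\hat q_j\hat\nu_j)$.

**Proposition 1.** *Under Assumptions 1–2, there is $C=C(D,c_0,\Lambda,L)$ such that*

$$\sup_{P\in\mathcal P}\mathbb E\,d(\hat\theta^{\rm str},\theta_{01})\le C\big(\epsilon^{s}+\sqrt{k/n}\big).$$

### 3.2 Estimation under an RKHS Model

Let $\kappa_M\le1$ be a continuous positive definite kernel on $\Omega_M$, with RKHS $\mathcal M$ and feature map $\tau_M$. Following kernel mean matching (Huang et al., 2007; Yu and Szepesvári, 2012), let $\hat\omega$ minimize

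$$\Big\|\sum_i\omega_i\tau_M(M_{0i})-\frac1n\sum_i\tau_M(M_{1i})\Big\|_{\mathcal M}^2+\sum_i\omega_i^2 \tag{1}$$

over probability vectors. Define $\hat\theta^{\rm ker}=b(\sum_i\hat\omega_i\delta_{Y_{0i}})$.

**Proposition 2.** *Let Assumptions 1–2 hold and $\Lambda^{-1}\le w\le\Lambda$. Suppose that on a set of full $P_0$-measure, for all $z,z'$, the function*

$$m\mapsto F_{Q_0(m)}(z)-F_{Q_0(m)}(z') \tag{2}$$

*is a constant plus an element of $\mathcal M$ of norm at most $B\,d(z,z')$. Then $\mathbb E\,d(\hat\theta^{\rm ker},\theta_{01})\le C(D,c_0,\Lambda,B)\,n^{-1/2}$.*

In a flat space with embedding $\rho$, the function (2) is a constant minus $2\langle\int\rho\,dQ_0(m),\rho(z)-\rho(z')\rangle$. The ROMA outcome model therefore implies the hypothesis, with $B$ equal to twice the norm of its regression operator $R_{MV}$.

In a non-flat space, the hypothesis restricts more than the conditional mean. Regression on the Fréchet function itself is used by Bhattacharjee, Li and Xue (2025) and Choi et al. (2026); see also Kurisu et al. (2024, Remark 2.1).

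## 4 Minimax Properties

### 4.1 Complete Mediation versus No Mediation

**Theorem 2.** *Let Assumption 1 hold, and let $T$ be a summary that is not adequate. There are a constant $c>0$, a measure $\nu_0$ and a point $z$, depending only on $(\Omega_Y,T)$, with the following property.*

*Let $\psi:\Omega_M\to[0,1]$ be 2-Lipschitz and attain the value 1. Suppose $\{\psi=0\}$ contains $2k$ points at mutual distance at least $\epsilon\in(0,1]$. Put*

$$G_0(m)=G_1(m)=(1-\psi(m))\nu_0+\psi(m)\delta_z .$$

*Then, for some $\delta\ge c\,\epsilon^s$, the class $\mathcal P(T,G)$ contains a law $P^\circ$ and a finite family $\{P^\xi\}$ such that:*

1. *Under $P^\circ$, we have $P_0=P_1$, $\|\mathrm{NIE}\|=0$ and $\|\mathrm{NDE}\|=\delta$.*
2. *Under every $P^\xi$, we have $Q_0=Q_1$, $\|\mathrm{NIE}\|=\delta$ and $\|\mathrm{NDE}\|=0$.*
3. *The law of the sample under $P^\circ$ is within total variation $2n^2/k$ of the average of its laws under the $P^\xi$.*

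*Hence every test between cases 1 and 2 has worst-case error probabilities summing to at least $1-2n^2/k$. Every estimator of either effect size has maximal risk at least $(\delta/2)(1-2n^2/k)$. If $T=b$, then $\nu_0$ can be taken to be a point mass.*

When $T=b$ and the space is geodesic, the hard regression function is very simple. It moves along one geodesic at position $\psi(m)$ and does not depend on the exposure.

### 4.2 Convergence Rates

**Theorem 3.** *Let $\Omega_M$ be the probability measures on $[0,1]$ with the 2-Wasserstein metric. Under Assumptions 1–2, for every summary $T$, as $n\to\infty$,*

$$R_n(T)=O(n^{-1/2})\quad\text{if }T\text{ is adequate},\qquad R_n(T)\asymp(\log n)^{-s}\quad\text{otherwise}.$$

*In the second case, the upper bound is attained by the estimator of Section 3.1, which ignores the model. The lower bound needs only Assumption 1. It holds at one fixed $G$, whose index $\psi$ is linear in the quantile function of the mediator.*

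Combining this with Theorem 1 gives the dichotomy.

**Corollary 1.** *Under the conditions of Theorem 3, $R_n(b)=O(n^{-1/2})$ if $\Omega_Y$ is flat, and $R_n(b)\asymp(\log n)^{-s}$ if it is not.*

**Remark 1 (Other mediators).** Consider the distributions on $\mathbb R$ with second moment at most 1. The quantile functions $4^j\mathbf 1_{(1-16^{-j},1]}$, $j\ge1$, have norm 1 and mutual distances exceeding 1. Apply Theorem 2 with $\psi=(1-2d_M(\cdot,\delta_0))_+$, $\epsilon=1$ and $k\to\infty$. For non-flat outcomes, no uniformly consistent estimator exists, even with Lipschitz nuisance functions and a known regression.

For $\Omega_M=[0,1]^p$, taking $k=4n^2$ gives a lower bound of order $n^{-2s/p}$. This excludes the parametric rate when $p>4s$. We do not claim that this finite-dimensional exponent is sharp.

**Remark 2 (Scope).** In the hard laws, the noise distribution varies with the mediator. Proposition 2 permits this. The rate theorem of Tan et al. also does not require residuals independent of $(X,M)$, although their normality theorems do. Our lower bounds do not exclude gains from specifying the whole noise law, or from a stronger model for $w$.

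### 4.3 The Exact Cost of Curvature

Let $\Omega_Y$ be a closed ball of sufficiently small radius $r_0$ about a point $o$ of a smooth finite-dimensional Riemannian manifold. Identify points with their normal coordinates at $o$. The effects are then the vectors $\mathrm{NIE}=\theta_{01}-\theta_{00}$ and $\mathrm{NDE}=\theta_{11}-\theta_{01}$.

Write $J_fe=\mathrm{Rm}(e,f)f$ for the Jacobi operator at $o$. The sign is chosen so that $\langle J_fe,e\rangle$ is the sectional curvature when $e,f$ are orthonormal. For a unit vector $v$, define an interval and a constant by

$$I_v(e)=\{\langle J_fe,v\rangle:|f|\le1\},\qquad K(v)=\max_{|e|=1}\operatorname{length}I_v(e).$$

Given known measurable maps $\mu_0,\mu_1:\Omega_M\to\bar B(o,a)$, let $\mathcal C_\mu$ be the class of laws such that

$$P_1\le\Lambda P_0,\qquad b(Q_x(m))=\mu_x(m),\qquad Q_x(m)\big(\bar B(\mu_x(m),\sigma)\big)=1 .$$

Here positivity is one-sided, still with $\Lambda\ge2$, and no continuity is imposed.

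**Theorem 4.** *Let $\Omega_M$ be infinite and $r=a+\sigma<r_0$. There is a constant $C$, depending only on $\Omega_Y$, such that the following hold.*

*(a) For every unit vector $v$,*

$$\Big|\ \sup_\mu\inf_{\hat\tau}\sup_{P\in\mathcal C_\mu}\mathbb E\big|\hat\tau-\langle\mathrm{NIE},v\rangle\big|-\frac{K(v)\,a\sigma^2}{6}\ \Big|\le C(r^4+n^{-1/2}).$$

*(b) Suppose the sectional curvatures at $o$ are all nonnegative or all nonpositive, with largest magnitude $K_*$. Then the corresponding minimax risk for the vector $\mathrm{NIE}$, in Euclidean norm, is $K_*a\sigma^2/6$ up to the same error. It is attained, up to that error, by estimating $\theta_{01}$ with the iterated mean $b\big(n^{-1}\sum_i\delta_{\mu_0(M_{1i})}\big)$.*

*Both statements also hold for the NDE.*

On the unit sphere $K_*=1$. The uncorrected mediation formula then has worst-case bias $a\sigma^2/6$ to leading order, and no estimator reduces this constant.

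## 5 Conclusion

With a distribution-valued mediator and Hölder nuisance functions, flatness of the outcome space is exactly the condition under which a model for the conditional Fréchet mean guarantees polynomial rates. In this sense the geometric assumptions of ROMA cannot be weakened. A regression-based extension to curved outcomes must determine the conditional Fréchet function up to constants, and Proposition 2 shows that an RKHS model for that function restores the parametric rate.

## Supplementary Material

### S1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* This is an envelope argument. For $u\ge0$, let

$$V(u)=\min_y\{F_\nu(y)+u\,d^2(z,y)\}.$$

The minimizer is $y_u=b((\nu+u\delta_z)/(1+u))$, and $V$ is concave and $D^2$-Lipschitz. The line $u'\mapsto F_\nu(y_u)+u'd^2(z,y_u)$ lies above $V$ and touches it at $u$. Hence $V'(u)=d^2(z,y_u)$ for almost every $u$.

Since $V(u)\le F_\nu(z)\le D^2$, we have $d^2(z,y_u)\le D^2/u$, so $y_u\to z$ as $u\to\infty$. The inequalities $F_\nu(y_u)\le V(u)\le F_\nu(z)$ then give $V(u)\to F_\nu(z)$. As $V(0)=F_\nu(b(\nu))$, integrating $V'$ proves the identity. ∎

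*Proof of Theorem 1.* (1)⇒(2). If $\rho$ is an isometry onto a closed convex set, then $\rho(b(\nu))=\int\rho\,d\nu$, which is affine in $\nu$.

(2)⇒(3). By (2), the integrands in Lemma 1 coincide for $\nu$ and $\delta_{b(\nu)}$. Writing $V_\nu=F_\nu(b(\nu))$, we obtain

$$F_\nu(z)=V_\nu+d^2(b(\nu),z). \tag{S1}$$

Thus $b$ is adequate.

(3)⇒(1). Adequacy, applied to $\nu$ and $\delta_{b(\nu)}$, gives (S1). Using (S1) twice,

$$\iint d^2\,d\nu\,d\nu'=V_\nu+V_{\nu'}+d^2(b(\nu),b(\nu')).$$

Therefore

$$\iint d^2\,d(\nu-\nu')\,d(\nu-\nu')=-2\,d^2(b(\nu),b(\nu'))\le0. \tag{S2}$$

Every finitely supported signed measure of total mass zero is a multiple of some $\nu-\nu'$, so $d^2$ is of negative type. By Schoenberg's (1938) theorem, a metric whose square is of negative type admits an isometric embedding $\rho$ into a Hilbert space.

The left side of (S2) then equals $-2\|\int\rho\,d\nu-\int\rho\,d\nu'\|^2$. Taking $\nu'=\delta_{b(\nu)}$ gives $\int\rho\,d\nu=\rho(b(\nu))$. So the image of $\rho$ is convex, and it is closed because $\Omega_Y$ is complete. ∎

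### S2 Proofs for Section 3

The second part of the next lemma is the replace-one stability argument of Bousquet and Elisseeff (2002); see Escande (2024) for its use with barycenters.

**Lemma S1.** *Let Assumptions 1–2 hold and put $C_0=2D/c_0$. Then $d(b(\nu),b(\nu'))\le C_0\mathrm{TV}(\nu,\nu')$. If $\zeta_i$ are independent random probability measures and $\omega$ is a fixed probability vector, then*

$$\mathbb E\,d^2\Big(b\big(\textstyle\sum_i\omega_i\zeta_i\big),\ b\big(\sum_i\omega_i\mathbb E\zeta_i\big)\Big)\le C_0^2\sum_i\omega_i^2 .$$

*Proof.* Let $y=b(\nu)$ and $y'=b(\nu')$. Adding the two variance inequalities gives

$$2c_0\,d^2(y,y')\le\int\{d^2(\cdot,y')-d^2(\cdot,y)\}\,d(\nu-\nu'). \tag{S3}$$

The integrand has oscillation at most $4D\,d(y,y')$, which proves the first claim. It is also $4D$-Lipschitz, so $b$ is weakly continuous and hence measurable.

Let $\hat\zeta=\sum_i\omega_i\zeta_i$, $\bar\zeta=\mathbb E\hat\zeta$ and $\hat y=b(\hat\zeta)$. Let $\hat y^{(i)}$ be the mean after $\zeta_i$ is replaced by an independent copy. Then $d(\hat y,\hat y^{(i)})\le C_0\omega_i$. Also $\hat y^{(i)}$ has the law of $\hat y$ and is independent of $\zeta_i$. Since Fréchet functions are $2D$-Lipschitz,

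$$\mathbb EF_{\mathbb E\zeta_i}(\hat y)=\mathbb EF_{\zeta_i}(\hat y^{(i)})\le\mathbb EF_{\zeta_i}(\hat y)+2DC_0\omega_i .$$

Multiply by $\omega_i$, sum, and use $F_{\hat\zeta}(\hat y)\le F_{\hat\zeta}(b(\bar\zeta))$. This gives

$$\mathbb EF_{\bar\zeta}(\hat y)-F_{\bar\zeta}(b(\bar\zeta))\le2DC_0\sum_i\omega_i^2 .$$

Assumption 2 completes the proof. ∎

*Proof of Proposition 1.* Let $p_j$ and $q_j$ be the probabilities of cell $A_j$ under $P_0$ and $P_1$, and discard null cells. Let $N_j$ be the arm-0 count in $A_j$. Let $\bar Q_j$ and $\bar w_j$ be the $P_0$-averages of $Q_0$ and $w$ over $A_j$.

Condition on the cell labels of all observations. The arm-0 outcomes are then independent, with law $\bar Q_j$ in cell $j$. Let $\bar\nu$ be the conditional expectation of $\sum_j\hat q_j\hat\nu_j$.

The squared weights sum to $\sum_j\hat q_j^2/(N_j\vee1)$. We have $\mathbb E\hat q_j^2\le q_j^2+q_j/n$ and $\mathbb E(N_j\vee1)^{-1}\le\min\{1,2/(np_j)\}$. The arms are independent, so this sum has expectation at most $(2\Lambda+1)/n$. Lemma S1 gives $\mathbb E\,d(\hat\theta^{\rm str},b(\bar\nu))\le Cn^{-1/2}$.

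Next,

$$\mathrm{TV}(\bar\nu,\nu_{01})\le\sum_j\hat q_j\mathbf 1\{N_j=0\}+\frac12\sum_j|\hat q_j-q_j|+\mathrm{TV}\Big(\sum_jq_j\bar Q_j,\ \nu_{01}\Big).$$

The first term has expectation at most $\Lambda\sum_jp_je^{-np_j}\le\Lambda k/n$. The second has expectation at most $\sqrt{k/n}$. For the third, every Borel set $B$ satisfies

$$\Big|\nu_{01}(B)-\sum_jq_j\bar Q_j(B)\Big|=\Big|\sum_j\int_{A_j}(w(m)-\bar w_j)\{Q_0(m)(B)-\bar Q_j(B)\}\,P_0(dm)\Big|\le L^2\epsilon^s .$$

The first part of Lemma S1 finishes the proof. ∎

*Proof of Proposition 2.* Write $\tau_i=\tau_M(M_{0i})$, $w_i=w(M_{0i})$, $\bar w=n^{-1}\sum_iw_i$ and $\Phi=\int\tau_M\,dP_1$. The probability vector $\omega_i=w_i/(n\bar w)$ satisfies $\sum_i\omega_i^2\le\Lambda^2/n$ and

$$\Big\|\sum_i\omega_i\tau_i-\Phi\Big\|\le|1-\bar w|+\Big\|\frac1n\sum_iw_i\tau_i-\Phi\Big\| .$$

Both terms on the right have second moment at most $\Lambda/n$. The arm-1 average in (1) has mean squared distance at most $1/n$ from $\Phi$. So the minimum of (1) has expectation $O(1/n)$, and

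$$\mathbb E\Big\|\sum_i\hat\omega_i\tau_i-\Phi\Big\|^2+\mathbb E\sum_i\hat\omega_i^2\le C/n .$$

Let $\tilde\theta=b(\sum_i\hat\omega_iQ_0(M_{0i}))$. Lemma S1, applied conditionally on the mediators, gives $\mathbb E\,d^2(\hat\theta^{\rm ker},\tilde\theta)\le C/n$. By (S3) and the hypothesis on (2),

$$2c_0\,d^2(\tilde\theta,\theta_{01})\le B\,d(\tilde\theta,\theta_{01})\Big\|\sum_i\hat\omega_i\tau_i-\Phi\Big\| .$$

The constant part of (2) cancels because the weights sum to one. The result follows. ∎

### S3 Proof of Theorem 2

**Step 1: a change that the summary cannot see.** Choose $\nu_0,\nu_1$ with $T(\nu_0)=T(\nu_1)$ and $F_{\nu_0}-F_{\nu_1}$ nonconstant. If $T=b$, let $y$ be their common mean. At least one of $F_{\nu_0},F_{\nu_1}$ differs from $F_{\delta_y}$ by a nonconstant function, so in that case we may take $\nu_0=\delta_y$.

Put $\nu_t=(1-t)\nu_0+t\nu_1$. Convexity of level sets gives $T(\nu_t)=T(\nu_0)$ for $t\in[0,1]$. By Lemma 1, there are $z\in\Omega_Y$ and $\pi\in(0,1)$ such that the path

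$$b_t=b\big((1-\pi)\nu_t+\pi\delta_z\big)$$

has $b_0\ne b_1$.

This path is not constant on $(0,1)$. Otherwise, passing to the limit in the Fréchet functions, its value would be a minimizer at both $t=0$ and $t=1$, contradicting uniqueness. Fix $0<t'<t''<1$ with $b_{t'}\ne b_{t''}$, and let $\eta=\min(t',1-t'')<1/2$. Define

$$N=\lceil2\epsilon^{-s}/\eta\rceil,\qquad\Delta=(t''-t')/N,\qquad u=\epsilon^{s_1}/2,\qquad v=\Delta/u\le\eta\,\epsilon^{s_2}.$$

By the triangle inequality, some $t_*\in\{t',t'+\Delta,\dots,t''-\Delta\}$ satisfies

$$\delta:=d(b_{t_*},b_{t_*+\Delta})\ge\frac{d(b_{t'},b_{t''})}{N}\ge c\,\epsilon^s,\qquad c=\frac{\eta\,d(b_{t'},b_{t''})}{3}.$$

**Step 2: the laws.** Let $m_1,\dots,m_{2k}$ be the separated points, choose $m_*$ with $\psi(m_*)=1$, and put

$$\lambda=\pi\delta_{m_*}+\frac{1-\pi}{2k}\sum_{i=1}^{2k}\delta_{m_i}.$$

For signs $\xi\in\{\pm1\}^{2k}$ with $\xi_{2j}=-\xi_{2j-1}$, define

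$$h_\xi(m)=\sum_i\xi_i\big(1-2d_M(m,m_i)/\epsilon\big)_+ .$$

The summands are nonzero on disjoint balls, so $|h_\xi|\le1$ and $h_\xi(m_i)=\xi_i$. Since $d_M(m_*,m_i)\ge1/2$, we also have $h_\xi(m_*)=0$.

If $m$ and $m'$ lie in different balls, the triangle inequality gives $|h_\xi(m)|+|h_\xi(m')|\le2d_M(m,m')/\epsilon$. It follows that $h_\xi$ is $(2/\epsilon)$-Lipschitz, and so

$$|h_\xi(m)-h_\xi(m')|\le2\,(d_M(m,m')/\epsilon)^\gamma\qquad\text{for }\gamma\in[0,1]. \tag{S4}$$

All our laws have $P_0=\lambda$ and $Q_x(m)=(1-\psi(m))\nu_{t_x(m)}+\psi(m)\delta_z$, with the following choices.

| Law | $w$ | $t_0(m)$ | $t_1(m)$ |
|---|---|---|---|
| $P^\circ$ | $1$ | $t_*$ | $t_*+\Delta$ |
| $P^\xi$ | $1+uh_\xi$ | $t_*+vh_\xi(m)$ | $t_*+vh_\xi(m)$ |

The pairing of signs gives $\int w\,d\lambda=1$. Also $w\in[1/2,3/2]$ and $t_x\in[0,1]$. By (S4), $w$ is $s_1$-Hölder with constant 1, and

$$\mathrm{TV}(Q_x(m),Q_x(m'))\le|\psi(m)-\psi(m')|+|t_x(m)-t_x(m')|\le3\,d_M(m,m')^{s_2}.$$

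We have $Q_x(m_*)=\delta_z=G_x(m_*)$ and $T(Q_x(m_i))=T(\nu_0)=T(G_x(m_i))$. All the laws therefore belong to $\mathcal P(T,G)$.

**Step 3: the effects.** Under $P^\circ$,

$$\theta_{00}=\theta_{01}=b_{t_*},\qquad\theta_{11}=b_{t_*+\Delta}.$$

Under $P^\xi$, the average of $t_*+v\xi_i$ over $i$ is $t_*$. The average of $(1+u\xi_i)(t_*+v\xi_i)$ is $t_*+uv=t_*+\Delta$. Hence

$$\theta_{00}=b_{t_*},\qquad\theta_{01}=\theta_{11}=b_{t_*+\Delta}.$$

This proves statements 1 and 2.

**Step 4: indistinguishability.** Draw the signs of the $k$ pairs independently and uniformly. Give an observation the label $*$ if its mediator is $m_*$, and the label $j$ if its mediator lies in $\{m_{2j-1},m_{2j}\}$. The labels have the same law under all hypotheses and are independent of $\xi$. The probability that some label in $\{1,\dots,k\}$ is repeated is at most $\binom{2n}{2}/k\le2n^2/k$.

Condition on labels with no such repetition. Observations labelled $*$ equal $(m_*,z)$. The others involve distinct pairs, so they remain independent after averaging over $\xi$. For $m_i$ in the relevant pair, the averaged joint law of $\{M=m_i\}$ and $Y$ is

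$$\tfrac12\,\mathbb E_\xi\,\nu_{t_*+v\xi_i}=\tfrac12\nu_{t_*}\quad\text{in arm 0},\qquad\tfrac12\,\mathbb E_\xi(1+u\xi_i)\nu_{t_*+v\xi_i}=\tfrac12\nu_{t_*+\Delta}\quad\text{in arm 1}.$$

These are exactly the laws under $P^\circ$, which proves statement 3.

The bound for tests follows at once. For estimators, integrate $|\hat\tau|+|\hat\tau-\delta|\ge\delta$ against the minimum of the two sample laws. ∎

### S4 Proof of Theorem 3

Suppose $T$ is adequate and $P\in\mathcal P(T,G)$. Then $F_{Q_0(m)}-F_{G_0(m)}$ is constant for $P_1$-almost every $m$, so $\theta_{01}=b(\int G_0\,dP_1)$. By Lemma S1, the estimator $b(n^{-1}\sum_iG_0(M_{1i}))$ has expected error at most $C_0n^{-1/2}$.

Now suppose $T$ is not adequate. Identify each mediator $m$ with its quantile function $q_m\in L^2[0,1]$, which is an isometry.

*Upper bound.* The monotone functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C/\epsilon)$ sets of $L^2$-diameter $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So there is a partition with $k\le\sqrt n$ and $\epsilon=O(1/\log n)$. Proposition 1 gives $R_n(T)=O((\log n)^{-s})$.

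*Lower bound.* Take $\psi(m)=2\int_0^{1/2}q_m$. This function is $\sqrt2$-Lipschitz, takes values in $[0,1]$, and equals 1 at $\delta_1$.

Divide $(1/2,1]$ into $\ell\ge8$ equal intervals. For $\omega\in\{0,1\}^\ell$, let $q_\omega$ vanish on $[0,1/2]$ and equal $(i-1+\omega_i)/\ell$ on the $i$th interval. Each $q_\omega$ is a quantile function with $\psi=0$.

By the Varshamov–Gilbert bound, there are at least $2^{\ell/8}$ vectors $\omega$ at mutual Hamming distance at least $\ell/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding mediators are at least $1/(4\ell)$ apart. Apply Theorem 2 with $\ell=\lceil8\log_2(2n^3)\rceil$, $k=n^3$ and $\epsilon=1/(4\ell)$. ∎

### S5 Proof of Theorem 4

Choose $r_0$ so small that the balls about $o$ of radius at most $r_0$ are convex, and $d^2$ is smooth and uniformly strongly convex in each argument on $\Omega_Y$. Then Assumptions 1–2 hold. For $r<r_0$, a measure carried by $\bar B(o,r)$ has its mean in that ball (Karcher, 1977). All $O(\cdot)$ terms below are uniform.

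**Step 1: expansion of the cross-world mean.** We use the classical expansion in normal coordinates,

$$d^2(y,z)=|y-z|^2-\tfrac13\langle J_yz,z\rangle+O\big((|y|+|z|)^5\big).$$

Pennec (2019) uses expansions of this kind to study the bias of sample means. The remainder is smooth and vanishes through order four at the origin, so its gradient is $O(r^4)$ on $\bar B(o,r)^2$. The first-order condition for a measure $\nu$ on $\bar B(o,r)$ therefore reads

$$b(\nu)=\int y\,\nu(dy)+\frac13\int J_y\,b(\nu)\,\nu(dy)+O(r^4). \tag{S5}$$

Let $M\sim P_1$ and $Y\mid M\sim Q_0(M)$. Write $U=\mu_0(M)$, $\bar U=\mathbb EU$ and $W=Y-U$. The metric tensor is the identity plus $O(r^2)$, so $|W|\le\sigma+O(r^3)$.

Apply (S5) to $Q_0(M)$ and to $\nu_{01}$. This gives $\mathbb E[W\mid M]=O(r^3)$ and $\theta_{01}=\bar U+O(r^3)$. Subtracting the average of the first equation from the second gives

$$\theta_{01}=\bar U-\tfrac13\mathbb E\,J_Y(U-\bar U)+O(r^4).$$

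The operator $J_Y$ is quadratic in $Y=U+W$. Its cross terms are absorbed in the remainder because $\mathbb E[W\mid M]=O(r^3)$. Hence

$$\theta_{01}=H(P_1)-\tfrac13\mathbb E\,J_W(U-\bar U)+O(r^4),\qquad H(P_1):=\bar U-\tfrac13\mathbb E\,J_U(U-\bar U). \tag{S6}$$

**Step 2: upper bound in (a).** Let $c_v(e)$ be the midpoint of $I_v(e)$, which is a Lipschitz function of $e$. For $|f|\le\sigma$,

$$|\langle J_fe,v\rangle-\sigma^2c_v(e)|\le\tfrac12K(v)\sigma^2|e| .$$

Define $\Gamma(P_1)=\langle H(P_1),v\rangle-\tfrac13\sigma^2\,\mathbb E\,c_v(U-\bar U)$. Since $\mathbb E|U-\bar U|\le(\mathbb E|U|^2)^{1/2}\le a$, (S6) gives

$$|\langle\theta_{01},v\rangle-\Gamma(P_1)|\le K(v)a\sigma^2/6+O(r^4).$$

The functional $\Gamma(P_1)$ is the mean of a known bounded function of $(U,\bar U)$ that is Lipschitz in $\bar U$. Its empirical version in arm 1 thus has expected error $O(n^{-1/2})$. The sample Fréchet means estimate $\theta_{00}$ and $\theta_{11}$ at the same rate.

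**Step 3: lower bound in (a).** Choose a unit vector $e$ and vectors $|f_\pm|\le1$ with

$$\langle J_{f_+}e-J_{f_-}e,\ v\rangle=K(v).$$

Take disjoint countably infinite sets $A_+,A_-\subset\Omega_M$. Let $\mu_0=\mu_1$ equal $\pm ae$ on $A_\pm$ and $0$ elsewhere. Select $k$ disjoint pairs of points in each of $A_+$ and $A_-$, and let $P_0$ be uniform on these $4k$ points.

Independently in each pair, a fair coin gives one point type $+$ and the other type $-$. At a point $m$ of type $\iota$, let $Q_0(m)$ be uniform on the two points $\exp_{\mu_0(m)}(\pm\sigma\tilde f_\iota)$. Here $\tilde f_\iota$ is the radial parallel transport of $f_\iota$ to $\mu_0(m)$. This law has Fréchet mean exactly $\mu_0(m)$. The Christoffel symbols are $O(r)$, so $W=\pm\sigma f_\iota+O(r^3)$. In all other cases put $Q_x(m)=\delta_{\mu_x(m)}$.

Under the first hypothesis, $P_1$ is uniform on the type $+$ points of $A_+$ and the type $-$ points of $A_-$. Under the second, it is uniform on the other $2k$ selected points. Both satisfy $P_1\le2P_0$, and both have $\bar U=0$ and $H(P_1)=0$. By (S6), the two hypotheses give

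$$\langle\theta_{01},v\rangle=\mp K(v)a\sigma^2/6+O(r^4).$$

Within each hypothesis, $\theta_{01}$ does not depend on the coins. The means $\theta_{00}$ and $\theta_{11}$ are the same throughout.

Each observation falls in a uniformly distributed pair, independently of the coins. Suppose no pair is sampled twice, and average over the coins. Each mediator is then uniform within its pair. An arm-0 outcome follows the equal mixture of the two types, and an arm-1 outcome equals $\mu_1(M)$. This description holds under both hypotheses, so the two averaged sample laws are within total variation $n^2/k$.

The two-point argument of Section S3, with $k\to\infty$, bounds the risk below by half the separation. That is $K(v)a\sigma^2/6-O(r^4)$.

**Step 4: part (b).** Take $v$ in a plane whose curvature has magnitude $K_*$. Set $e=v$, and compare $f=0$ with a unit vector $f\perp v$ in that plane. This shows $K(v)\ge K_*$, so Step 3 gives the lower bound.

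For the upper bound, (S6) with $W=0$ shows that the Fréchet mean of $U$ is $H(P_1)+O(r^4)$. By Lemma S1, the iterated mean estimates it with error $O(n^{-1/2})$.

If the curvature is nonnegative and $|f|\le\sigma$, the symmetric operator $J_f$ has spectrum in $[0,K_*\sigma^2]$. Since $\mathbb E(U-\bar U)=0$,

$$\tfrac13\big|\mathbb E\,J_W(U-\bar U)\big|=\tfrac13\big|\mathbb E\,(J_W-\tfrac12K_*\sigma^2\,\mathrm{Id})(U-\bar U)\big|\le K_*a\sigma^2/6+O(r^4).$$

For nonpositive curvature, replace $J$ by $-J$. Together with (S6), this proves (b). ∎
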